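\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\dfree}{\underline{d}}
\newcommand{\dinv}{\overline{d}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\step}[1]{\par\smallskip\noindent$#1^\circ$\ }
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.}
\newcommand{\topic}[1]{\par\smallskip\noindent\emph{#1}.}

\title{Optimal couplings under non-amenable\\ symmetry constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

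\begin{document}
\maketitle

\begin{abstract}
Suppose two probability measures are invariant under a countably infinite group. Does every invariant, convex, lower semi-continuous function of their couplings have an invariant minimizer? This is known to hold for amenable groups. We give the exact answer, for all such groups, when one marginal is a non-degenerate i.i.d.\ field: It holds if and only if the group is amenable or the other marginal has zero naive entropy. For arbitrary pairs of marginals, it suffices that one of them has zero entropy along a generating random walk. We then show that, on every non-amenable group, the loss due to symmetry can be total. There are stationary Gaussian fields that can be coupled arbitrarily closely at every site, although no invariant coupling has lower quadratic cost than the independent one. On free groups of finite rank at least two, there are ergodic binary fields that can be coupled arbitrarily closely to fair coin flips, although their only invariant coupling with coin flips is the independent one. In particular, Sinai's factor theorem fails for naive entropy.
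\end{abstract}

\section{Introduction}

Let $G$ be a countably infinite group, and let $P_1$ and $P_2$ be $G$-invariant probability measures. Their couplings form a compact convex set $\Lambda$ on which $G$ acts. We ask when every convex, lower semi-continuous (lsc) and $G$-invariant function on $\Lambda$ has an invariant minimizer. Orbanz \cite{Orbanz} obtains such minimizers for amenable groups, as part of a general theory of invariant convex optimization. Three questions remain: Is amenability needed? Can a property of the marginals replace it? And if invariant minimizers do not exist, how much does symmetry cost? We address all three. This section summarizes the results; earlier work is discussed in Section~\ref{sec:related}.

\head{Problem sketch}
Think of $P_1$ and $P_2$ as the laws of stationary random fields $(X_g)_{g\in G}$ and $(Y_g)_{g\in G}$. A cost $c$ compares the fields near the identity, and its translate $c_g$ compares them near $g$. Under a general coupling $\pi$, the expected cost $\pi(c_g)$ varies with $g$. The \textbf{risk} of $\pi$ is its cost at the worst site,
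\[
  R_c(\pi):=\sup\nolimits_{g\in G}\pi(c_g)\;.
\]
This function is convex and invariant. It can be minimized over all couplings, or over the subset $\Lambda_G$ of invariant ones, which gives two values
\begin{equation}\label{eq:values}
  V(c):=\min_{\pi\in\Lambda}R_c(\pi)\quad\leq\quad V_G(c):=\min_{\pi\in\Lambda_G}\pi(c)\;.
\end{equation}
For the cost $c_g=\mathbf 1\{X_g\neq Y_g\}$, these are Steif's distance $\dfree$ and Ornstein's distance $\dinv$. If $G$ is amenable, one can average an optimal coupling over F{\o}lner sets, and the values agree. Other groups have no such sets.

\head{Approach}
Following \cite{Orbanz}, we study the \textbf{orbitope}
\[
  \Pi(\pi):=\text{closed convex hull of }\{g\pi\mid g\in G\}\;.
\]
All convex, lsc, invariant functions have invariant minimizers if and only if each orbitope contains an invariant coupling. We then call the pair $(P_1,P_2)$ \textbf{symmetrizable}. Our main observation is that the shape of these orbitopes is governed by entropy. A marginal of positive entropy has enough randomness to let us prescribe its correlation with an i.i.d.\ field separately at each site. That produces orbitopes which project onto any given orbitope in the cube $[0,1]^G$. If the entropy is zero, suitable averages erase all such patterns, even when $G$ has no F{\o}lner sets.

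\head{Result summary}
Call a non-degenerate i.i.d.\ field \emph{noise}. Our main result, Theorem~\ref{thm:main}, shows that for every invariant $P$ and all noise $Q$,
\[
  (P,Q)\text{ is symmetrizable}\quad\Longleftrightarrow\quad G\text{ is amenable or }P\text{ has zero entropy.}
\]
Entropy here means naive entropy, which is defined for all countable groups. The theorem also shows that
\begin{equation}\label{eq:intro:disjoint}
  P\text{ has zero entropy}\quad\Longleftrightarrow\quad P\otimes Q\in\Pi(\pi)\ \text{ for every coupling }\pi\;.
\end{equation}
This extends Furstenberg's characterization of zero entropy by disjointness to all countably infinite groups, with orbitopes in place of invariant couplings.

For arbitrary pairs of marginals, we obtain a sufficient condition, though not a characterization. If $P_1$ has zero entropy along some generating random walk on $G$, then $(P_1,P_2)$ is symmetrizable for \emph{every} $P_2$. Averaging along the walk produces invariant minimizers, with an explicit bound on the asymmetry left after $n$ steps (Theorem~\ref{thm:walk}).

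\head{Applications}
Section~\ref{sec:distances} shows that the gap in \eqref{eq:values} obeys a zero--one law. Taking the supremum over all finite alphabets and all pairs of invariant fields,
\[
  \sup\,(\dinv-\dfree)\;=\;\begin{cases}0&\text{if $G$ is amenable,}\\ 1&\text{otherwise.}\end{cases}
\]
On every non-amenable group, there are also stationary Gaussian fields of unit variance whose quadratic cost has $V\leq\varepsilon$, while every invariant coupling costs exactly as much as the independent one.

Section~\ref{sec:disjoint} goes further for free groups. We construct an ergodic binary field that is within $\dfree$-distance $\varepsilon$ of fair coin flips, and for which $\Lambda_G$ consists of the independent coupling alone. This field has positive entropy but no i.i.d.\ factor. The orbitopes in \eqref{eq:intro:disjoint} can therefore not be replaced by invariant couplings.

\section{Notation and terminology}

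Throughout, $G$ is a countably infinite group with identity $e$. It acts by homeomorphisms on Polish spaces $\Omega_1$ and $\Omega_2$, and diagonally on their product. We write $gP$ for the image of a measure $P$ under $g$, and $P(f)$ for an integral. The translates of a function are $f_g:=f\circ g^{-1}$. Shannon entropy $H$ and mutual information $I$ use natural logarithms.

\topic{Fields}
A \textbf{field} with values in a Polish space $B$ is a random element of $B^G$, on which $G$ acts by $(gx)_v=x_{g^{-1}v}$. If $f$ depends on the coordinates in $D\subset G$, then $f_g$ depends on those in $gD$. By \textbf{noise}, we mean a law $\nu^{\otimes G}$ where $\nu$ is not a point mass. A \textbf{factor} of an invariant measure is its image under a measurable equivariant map. An invariant measure $Q$ is \textbf{mixing} if, for each $h\in L_2(Q)$, we have $h_g\to Q(h)$ weakly as $g$ leaves every finite set. Noise is mixing.

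\topic{Gluing}
Given laws of pairs $(U,X)$ and $(X,Y)$ that agree on $X$, we \textbf{glue} them by making $U$ and $Y$ conditionally independent given $X$. If both laws are invariant, so is the resulting law of $(U,X,Y)$.

\section{The basic objects}\label{sec:basic}

\subsection{Orbitopes of couplings}

Fix invariant probability measures $P_1$ and $P_2$. The set $\Lambda=\Lambda(P_1,P_2)$ is convex, and compact for convergence in distribution. Its closed convex subset $\Lambda_G$ contains $P_1\otimes P_2$. Since the marginals are fixed, the maps
\begin{equation}\label{eq:continuous}
  \pi\mapsto\pi(f\otimes h)\qquad\text{for }f\in L_2(P_1)\text{ and }h\in L_2(P_2)
\end{equation}
are continuous on $\Lambda$. (Approximate $f$ and $h$ by bounded continuous functions, and use the Cauchy--Schwarz inequality.) They also separate points. By compactness, convergence in $\Lambda$ can hence be tested with $f$ and $h$ taken from sets with dense linear span.

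\begin{lemma}\label{lem:equiv}
The following are equivalent:

\noindent(i) Each orbitope in $\Lambda$ contains an invariant coupling.

\noindent(ii) Each convex, lsc, invariant function $\Lambda\to\mathbb R\cup\{\infty\}$ has an invariant minimizer.

\noindent(iii) $V(c)=V_G(c)$ for each bounded continuous cost $c$.
\end{lemma}
\begin{proof}
The minimizers in (ii) form a non-empty, closed, convex and invariant set. This set contains an orbitope, so (i) implies (ii). Applying (ii) to $R_c$ gives (iii). If $\Pi(\pi)$ is disjoint from $\Lambda_G$, the Hahn--Banach theorem yields a bounded continuous $c$ with $\max_{\pi'\in\Pi(\pi)}\pi'(c)<V_G(c)$. The left side is $R_c(\pi)$, so (iii) fails.
\end{proof}

These conditions define symmetrizable pairs. If $G$ is amenable, every pair is symmetrizable, by the fixed point theorem on which \cite{Orbanz} builds:

\begin{fact}[Day \cite{Day}]\label{fact:day}
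An amenable group that acts by continuous affine maps on a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point.
\end{fact}

\subsection{Non-amenable groups}

We use non-amenability in the following form.

\begin{lemma}\label{lem:weights}
Let $G$ be non-amenable and $\rho>0$. There is a symmetric probability measure $\mu$ with finite support $S\subset G\setminus\{e\}$, and a function $\varphi:G\to(0,\infty)$, such that
\begin{equation}\label{eq:super}
  \sum\nolimits_{s}\mu(s)\varphi(gs)\;\leq\;\rho\,\varphi(g)\qquad\text{for all }g\in G\;.
\end{equation}
In particular, $q(g,v):=\varphi(v)/(\varphi(g)+\varphi(v))$ satisfies
\begin{equation}\label{eq:q}
  q(g,v)+q(v,g)=1\qquad\text{and}\qquad\sum\nolimits_s\mu(s)\,q(g,gs)\leq\rho\;.
\end{equation}
\end{lemma}

One may read $q$ as a way for neighboring sites to split a unit cost, such that every site pays at most $\rho$ on average. Under any invariant split, the average is $1/2$. This discrepancy implies a known property of orbitopes in the cube, taken with the product topology:

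\begin{lemma}[cf.\ Mitchell \cite{Mitchell}]\label{lem:cube}
If $G$ is non-amenable, there is a $\sigma\in[0,1]^G$ whose orbitope contains no constant function.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\subsection{Entropy}

Let $P$ be invariant. For a measurable function $f$ with finitely many values, set
\[
  \ent(P,f):=\inf\Bigl\{\tfrac{1}{|F|}H\bigl((f_g)_{g\in F}\bigr)\;\Big|\;F\subset G\text{ finite and non-empty}\Bigr\}\;,
\]
where $H$ is computed under $P$. The supremum over all such $f$ is the \textbf{naive entropy} of $P$ \cite{Bowen,Burton}. We say that $P$ has \textbf{zero entropy} if it vanishes, and \textbf{positive entropy} otherwise. For amenable groups, naive entropy coincides with Kolmogorov--Sinai entropy \cite{DFR}.

\section{Orbitopes I: Couplings with noise}\label{sec:noise}

\begin{theorem}\label{thm:main}
Let $P$ be an invariant probability measure, and let $Q$ be noise.

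\noindent(i) Every orbitope in $\Lambda(P,Q)$ contains $P\otimes Q$ if and only if $P$ has zero entropy.

\noindent(ii) The pair $(P,Q)$ is symmetrizable if and only if $G$ is amenable or $P$ has zero entropy.
\end{theorem}

On a non-amenable group, exactly one of two things therefore happens. Either independence is optimal for every bounded continuous cost, or there is such a cost for which all optimal couplings break the symmetry. The theorem follows from two propositions, one for each case.

\begin{proposition}[Averaging without F{\o}lner sets]\label{prop:zero}
If $P$ has zero entropy, there are finite sets $A_n\subset G$, depending only on $P$, such that
\[
  \frac1{|A_n|}\sum_{g\in A_n}g^{-1}\pi\;\longrightarrow\;P\otimes Q
  \qquad\text{for all noise }Q\text{ and all }\pi\in\Lambda(P,Q)\;.
\]
\end{proposition}

\begin{proposition}[Prescribed correlations]\label{prop:positive}
Let $P$ have positive entropy, and let $Q$ be noise. There are bounded measurable functions $f$ and $h$ with $Q(h)=0$, and a constant $\kappa>0$, with the following property: For each $\sigma\in[0,1]^G$, some $\pi\in\Lambda(P,Q)$ satisfies
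\[
  \pi(f_g\otimes h_g)=\kappa\,\sigma_g\qquad\text{for all }g\in G\;.
\]
\end{proposition}

Both are proved in Appendix~\ref{app:noise}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $P$ has zero entropy, Proposition~\ref{prop:zero} places $P\otimes Q$ in every orbitope. If $G$ is amenable, the pair is symmetrizable by Fact~\ref{fact:day}.

Suppose $P$ has positive entropy. Choose $f$, $h$ and $\kappa$ as in Proposition~\ref{prop:positive}, and define $\Gamma:\Lambda\to\mathbb R^G$ by $\Gamma(\pi)_g:=\kappa^{-1}\pi(f_g\otimes h_g)$. This map is affine and equivariant, and continuous by \eqref{eq:continuous}. It hence maps $\Pi(\pi)$ into the orbitope of $\Gamma(\pi)$.

If we choose $\pi$ with $\Gamma(\pi)\equiv1$, then $\Gamma\equiv 1$ on $\Pi(\pi)$. Since $\Gamma(P\otimes Q)\equiv0$, this completes (i). If $G$ is non-amenable, choose $\pi$ such that $\Gamma(\pi)$ is the function $\sigma$ in Lemma~\ref{lem:cube}. As $\Gamma$ maps invariant couplings to constants, $\Pi(\pi)$ contains no invariant coupling. This completes (ii).
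\end{proof}

\begin{corollary}\label{cor:factors}
(i) If $P_1$ has zero entropy and $P_2$ is a factor of noise, $(P_1,P_2)$ is symmetrizable.

\noindent(ii) If $G$ is non-amenable, $P_1$ has positive entropy, and some factor of $P_2$ is noise, $(P_1,P_2)$ is not symmetrizable.
\end{corollary}
\begin{proof}
A factor map from $P_2$ to $P_2'$ induces a map $\Lambda(P_1,P_2)\to\Lambda(P_1,P_2')$. It is affine and equivariant, continuous by \eqref{eq:continuous}, and surjective by gluing. Symmetrizability therefore passes to factors, and Theorem~\ref{thm:main} applies.
\end{proof}

Seward \cite{Seward} has shown that every free ergodic action of positive Rokhlin entropy has a noise factor, so (ii) covers all such $P_2$.

\begin{example}
(i) Let $G=\mathrm{SL}_2(\Z)$ act on the torus, with Lebesgue measure $P$. A non-trivial unipotent matrix has infinite order and zero Kolmogorov--Sinai entropy. Choosing $F$ as a long run of its powers shows that $P$ has zero entropy. Thus, $P$ forms a symmetrizable pair with every factor of noise, although $G$ is not amenable.

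(ii) The hypothesis on $P_2$ in Corollary~\ref{cor:factors}(i) cannot be dropped. Let $P$ be noise on the free group $\mathbb F_2$, and let $G=\mathbb F_2\times\Z$ act through its first factor. Then $P$ has zero entropy under $G$, since $\Z$ acts trivially. By Theorem~\ref{thm:main} applied to $\mathbb F_2$, the pair $(P,P)$ is not symmetrizable.
\end{example}

\section{Orbitopes II: General marginals}\label{sec:walk}

To remove all assumptions on the second marginal, we measure the entropy of the first along a random walk. Let $\mu$ be any probability measure whose support generates $G$. Draw $s_1,s_2,\ldots$ independently from $\mu$, and set $W_0:=e$ and $W_k:=s_1\cdots s_k$. For a Borel set $A\subset\Omega_1$ with indicator $f$, define
\[
  H_n(A):=\E\bigl[H(f_{W_1},\ldots,f_{W_n})\bigr]\;.
\]
The entropy is computed under $P_1$ for a fixed path, and then averaged over paths. In place of F{\o}lner averages, we use
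\[
  M_n\pi:=\frac1n\sum_{k=0}^{n-1}\E[W_k^{-1}\pi]\;\in\;\Pi(\pi)\;.
\]
Limit points of $M_n\pi$ are always fixed by averaging over one step of the walk. On a non-amenable group, that is in general weaker than invariance. Entropy bounds the difference:

\begin{theorem}\label{thm:walk}
Let $P_1$ and $P_2$ be invariant, and $\pi\in\Lambda(P_1,P_2)$. For all Borel sets $A\subset\Omega_1$ and $B\subset\Omega_2$, and each $s$ in the support of $\mu$,
\begin{equation}\label{eq:rate}
  \bigl|(s^{-1}M_n\pi-M_n\pi)(A\times B)\bigr|\;\leq\;\sqrt{\frac{H_n(A)}{2n\,\mu(s)}}+\frac1n\;.
\end{equation}
If $H_n(A)/n\to0$ for each Borel set $A$, all limit points of $(M_n\pi)$ are invariant, and $(P_1,P_2)$ is symmetrizable for every invariant $P_2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:walk}.
\end{proof}

In contrast to Proposition~\ref{prop:zero}, the limits need not be independent couplings: $M_n$ leaves every element of $\Lambda_G$ unchanged.

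\begin{example}
Let $G$ act on a countable set $J$, and let $P_1$ be the law of fair coin flips indexed by $J$. Suppose the Markov chain that moves from $j$ to $sj$, with $s\sim\mu$, is recurrent at every point. If $A$ depends on the coordinates in a finite set $D$, then $H_n(A)\leq\E|W_1D\cup\ldots\cup W_nD|\cdot\log2$. The probability that $W_kj$ differs from $W_1j,\ldots,W_{k-1}j$ is the probability that the chain does not return to $j$ within $k-1$ steps. It tends to $0$, so $H_n(A)/n\to0$. This extends to all Borel sets, since $H_n(A)\leq H_n(A')+nH(\mathbf 1_A|\mathbf 1_{A'})$ for any $A'$.

The group can be non-amenable. For instance, $\mathbb F_2$ acts faithfully on $\Z$ by permutations of bounded displacement \cite{vanDouwen}, and the chain is then recurrent whenever $\mu$ is symmetric with finite support.
\end{example}

\section{Application I: Distances between random fields}\label{sec:distances}

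The costs provided by Lemma~\ref{lem:equiv} are not explicit, and Theorem~\ref{thm:main} does not quantify the gap in \eqref{eq:values}. We now show that it can be as large as possible for two standard costs. All proofs not given here are in Appendix~\ref{app:distances}.

\subsection{Hamming cost}

For invariant fields on a common finite alphabet, the values \eqref{eq:values} of the Hamming cost are
\[
  \dfree(P,Q)=\min_{\pi\in\Lambda}\,\sup_{g}\,\pi\{x_g\neq y_g\}
  \qquad\text{and}\qquad
  \dinv(P,Q)=\min_{\pi\in\Lambda_G}\pi\{x_e\neq y_e\}\;.
\]
If $G$ is amenable, they coincide by Fact~\ref{fact:day}.

\begin{theorem}\label{thm:hamming}
Let $G$ be non-amenable and $\varepsilon\in(0,1)$.

\noindent(i) There is a finite alphabet, with uniform noise $Q$, and a finite-range factor of noise $P$ on that alphabet, such that
\[
  \dfree(P,Q)\leq\varepsilon\qquad\text{and}\qquad\dinv(P,Q)\geq1-\varepsilon\;.
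\]
(ii) If $Q$ is uniform noise on $\{0,1\}$, there is an invariant binary field $P$ with $\dfree(P,Q)\leq\varepsilon$ and $\dinv(P,Q)\geq1/16$.
\end{theorem}

By (ii), the two distances define the same topology on binary fields if and only if $G$ is amenable. Both examples are obtained by coloring a random partition. The next lemma supplies the non-invariant coupling.

\begin{lemma}\label{lem:color}
Let $\sim$ be a random equivalence relation on $G$, and $T$ a random set that meets each class at most once. Given both, color the classes independently with law $\nu$, and let $X_g$ be the color of $g$. Then $X$ can be coupled to a field $Y$ with law $\nu^{\otimes G}$ such that $\Prob(X_g\neq Y_g)\leq\Prob(g\notin T)$ for all $g$.
\end{lemma}
\begin{proof}
Set $Y_g:=X_g$ for $g\in T$, and draw the other $Y_g$ independently from $\nu$. Given $\sim$ and $T$, the field $Y$ has law $\nu^{\otimes G}$.
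\end{proof}

If $\sim$ has invariant law, so does $X$. The set $T$ need not be invariant, and it can then contain each site with high probability even though the classes are large.

\subsection{Quadratic cost}

Now let $c=(x_e-y_e)^2$. For square-integrable fields, $R_c$ is lsc by \eqref{eq:continuous}, so $V(c)=V_G(c)$ if $G$ is amenable.

\begin{theorem}\label{thm:gauss}
Let $G$ be non-amenable and $\varepsilon>0$. There are invariant centered Gaussian fields $X$ and $Y$ of unit variance, both factors of noise, such that
\begin{align*}
  \E(X_g-Y_g)^2&\leq\varepsilon\quad\text{for all }g\text{ under some coupling,}\\
  \E(X_g-Y_g)^2&=2\quad\text{for all }g\text{ under every invariant coupling.}
\end{align*}
\end{theorem}

\section{Application II: Disjointness}\label{sec:disjoint}

Two invariant measures are \textbf{disjoint} if $\Lambda_G$ contains only their product. For $G=\Z$, a system is disjoint from all noise if and only if it has zero entropy \cite{Furstenberg}. By Theorem~\ref{thm:main}(i), zero entropy implies disjointness from noise on every group, since the orbitope of an invariant coupling is a single point. The converse fails, even next to noise itself:

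\begin{theorem}\label{thm:free}
Let $G$ be a free group of finite rank at least two, let $Q$ be uniform noise on $\{0,1\}$, and let $\varepsilon\in(0,1)$. There is an ergodic invariant binary field $X$, with law $P$, such that:

\noindent(i) $\dfree(P,Q)\leq\varepsilon$.

\noindent(ii) $H((X_g)_{g\in F})\geq(1-\varepsilon)|F|\log2$ for every finite $F\subset G$.

\noindent(iii) $P$ is disjoint from every mixing measure, and in particular from $Q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

An unconstrained transportation plan can thus turn coin flips into $X$ while changing each site with probability at most $\varepsilon$. The only invariant plan discards the coin flips altogether.

Sinai's theorem states that an ergodic $\Z$-action of positive entropy has a noise factor. A measure is never disjoint from a non-trivial factor of itself, so (ii) and (iii) show that this theorem does not extend to naive entropy on free groups.

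\section{Related work}\label{sec:related}

The use of orbitopes to separate the geometry of an invariant convex problem from its objective is due to Orbanz \cite{Orbanz}. The result on optimal couplings in that paper assumes that $\pi(c)$ is invariant as a function on $\Lambda$. In that case, $\pi(c)=R_c(\pi)$.

\topic{Stationary transport}
That optimal stationary couplings match the optimal cost on large finite windows was shown for $\Z$ by Gray, Neuhoff and Shields \cite{GNS}, and under an amenability assumption by R\"uschendorf and Sei \cite{RS}. See \cite{CCR} for recent results on $\Z^d$, and \cite{AGM} for the dual description of $\dfree$. The average cost over a window is at most $R_c$, so Theorem~\ref{thm:hamming} shows that such identities fail on every non-amenable group.

\topic{Symmetry breaking}
The closest earlier negative result we know is due to Mester \cite{Mester}. He constructs two invariant fields on a specific Cayley graph that have a monotone coupling, but no invariant one. See \cite{RaySpinka} for positive results on monotone couplings. Mester's argument uses Lalley's idea of fixing an end of a tree, and the function $\varphi$ in Lemma~\ref{lem:weights} plays a similar role here. Our lower bound in Theorem~\ref{thm:hamming}(i) uses the mass-transport principle \cite{BLPS}, as does his. The fields in Lemma~\ref{lem:color} are generalized divide and color models \cite{ST}.

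\topic{Entropy}
Naive entropy is studied in \cite{Bowen,Burton,DFR}. Li and Rong \cite{LiRong} relate its topological version to combinatorial independence, which is similar in spirit to Proposition~\ref{prop:positive}. The proof of that proposition uses a Riesz product of martingale differences. The information inequality behind Proposition~\ref{prop:zero} is that of Russo and Zou \cite{RussoZou}. For measures that are stationary under a random walk, and the use of entropy to quantify their failure to be invariant, see \cite{FG}. Recurrence of an action has served as a source of invariant means in \cite{JNS}.

\topic{Theorems~\ref{thm:gauss} and \ref{thm:free}}
The Gaussian construction combines random signs with a splitting of a matrix into parts with small rows and small columns. This device comes from characterizations of amenability by Schur multipliers and Littlewood functions \cite{Bozejko,Wysoczanski}. The proof of Theorem~\ref{thm:free}(iii) is a conditional version of the classical argument that rigid and mixing systems are disjoint. Here, the rigidity sequence is random, which makes it compatible with high entropy on every fixed set.

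\appendix

\section{Proofs for Section~\ref{sec:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Some finitely generated subgroup $G_0$ is non-amenable. Let $\lambda$ be uniform on a finite symmetric generating set of $G_0$. By Kesten's theorem \cite{Kesten}, convolution with $\lambda$ has norm $r_0<1$ on $\ell_2(G_0)$, so $\lambda^{*n}(g)\leq r_0^n$. For $r\in(r_0,1)$, the function $\varphi:=\sum_{n\geq0}r^{-n}\lambda^{*n}$ is finite and positive on $G_0$, and
\[
  \sum\nolimits_s\lambda(s)\varphi(gs)=\sum\nolimits_{n\geq0}r^{-n}\lambda^{*(n+1)}(g)\leq r\varphi(g)\;.
\]
Extend it to $G$ by $\varphi(vg):=\varphi(g)$, where $v$ runs through representatives of the left cosets of $G_0$. The inequality then holds on $G$. By iteration, $\lambda^{*n}$ satisfies \eqref{eq:super} with constant $r^n$. Let $\mu$ be $\lambda^{*n}$ conditioned on $G\setminus\{e\}$. It satisfies \eqref{eq:super} with constant $r^n/(1-r^n)$, which is at most $\rho$ for large $n$. Finally, \eqref{eq:q} follows from $q(g,v)\leq\varphi(v)/\varphi(g)$.
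\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Apply Lemma~\ref{lem:weights} with $\rho<1/2$. Let $K$ be the set of tuples $(a^s)_{s\in S}$ of elements of $[0,1]^G$ that satisfy
\[
  a^s_g+a^{s^{-1}}_{gs}=1\qquad\text{and}\qquad\sum\nolimits_{t}\mu(t)a^t_g\leq\rho\qquad\text{for all }g\in G,\ s\in S\;.
\]
This set is compact, convex and invariant, and contains the tuple $a^s_g=q(g,gs)$.

Suppose every orbitope in $[0,1]^G$ contains a constant. The projection of $K$ onto a given entry $a^s$ contains an orbitope. The tuples in $K$ for which $a^s$ is constant hence form a non-empty set, which is again compact, convex and invariant. Repeating this for each $s$ yields a tuple of constants in $K$. By the first constraint and the symmetry of $\mu$, it satisfies $\sum_t\mu(t)a^t=1/2$. That contradicts the second constraint.
\end{proof}

\section{Proofs for Section~\ref{sec:noise}}\label{app:noise}

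\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $f$ take finitely many values in $[-1,1]$. Let $h$ depend on the coordinates in a finite set $D$, with $|h|\leq1$ and $Q(h)=0$. Fix a finite set $F\subset G$, and write $\xi:=(f_g)_{g\in F}$.

\step1 For $a\in[-1,1]^F$, set $\Sigma(a,y):=\sum_{g\in F}a_gh_g(y)$. A coordinate $y_v$ enters $m_v:=|\{g\in F\mid v\in gD\}|$ of the terms, so changing it changes $\Sigma$ by at most $2m_v$. We have $m_v\leq|D|$ and $\sum_vm_v=|D||F|$. The bounded differences inequality \cite{McDiarmid} therefore gives
\[
  \log Q\bigl(e^{t\Sigma(a,\cdot)}\bigr)\leq\tfrac{t^2}8\sum\nolimits_v(2m_v)^2\leq\tfrac12t^2|D|^2|F|\qquad\text{for all }t\in\mathbb R\;.
\]

\step2 Let $p$ be the mass function of $\xi$ under $P$. For any coupling $\pi$, Jensen's inequality shows
\[
  t\,\pi(\Sigma(\xi,y))-H(\xi)=\pi\bigl(\log\bigl[p(\xi)e^{t\Sigma(\xi,y)}\bigr]\bigr)
  \leq\log\sum\nolimits_ap(a)\,Q\bigl(e^{t\Sigma(a,\cdot)}\bigr)\;.
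\]
Insert step $1^\circ$ and optimize over $t$ to obtain
\begin{equation}\label{eq:info}
  \Bigl|\frac1{|F|}\sum_{g\in F}\pi(f_g\otimes h_g)\Bigr|\leq|D|\sqrt{\frac{2H(\xi)}{|F|}}\;.
\end{equation}

\step3 Choose finitely valued functions $\alpha^1,\alpha^2,\ldots$ that together generate the Borel sets of $\Omega_1$, such that each is a function of the next. Since $P$ has zero entropy, there are sets $A_n$ with $H((\alpha^n_g)_{g\in A_n})\leq|A_n|/n$. Let $\pi_n$ be the average in the statement. If $f$ is a function of some $\alpha^m$, then \eqref{eq:info} shows $\pi_n(f\otimes h)\to0=P(f)Q(h)$. Also, $\pi_n(f\otimes1)=P(f)$. The functions $f$ considered span a dense subspace of $L_2(P)$, and the functions $h$ and $1$ span one of $L_2(Q)$. Hence $\pi_n\to P\otimes Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Choose $f$ with finitely many values and $\eta:=\ent(P,f)>0$. After relabeling, the values lie in $[0,1]$. Write $Q=\nu^{\otimes G}$, choose a Borel set $B_0$ with $0<\nu(B_0)<1$, and set $h(y):=\mathbf 1\{y_e\in B_0\}-\nu(B_0)$.

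\step1 The distributions on the range of $f$ with entropy at least $\eta/2$ form a compact set, on which the variance is positive. There is hence a $C>0$ such that each distribution on the range of $f$ satisfies
\begin{equation}\label{eq:entvar}
  \text{entropy}\;\leq\;\eta/2+C\cdot\text{variance}\;.
\end{equation}
Set $\kappa:=Q(h^2)\,\eta/(2C)$.

\step2 Let $w$ be a probability vector on a finite set $F$. Enumerate $F$ as $g_1,\ldots,g_n$ such that the weights $w_i:=w(g_i)$ are non-increasing. Under $P$, define the martingale differences
\[
  d_i:=f_{g_i}-\E[f_{g_i}\mid f_{g_1},\ldots,f_{g_{i-1}}]\;.
\]
The chain rule and \eqref{eq:entvar}, applied to conditional distributions, give
\[
  \eta m\leq H(f_{g_1},\ldots,f_{g_m})\leq\eta m/2+C\sum\nolimits_{i\leq m}P(d_i^2)\qquad\text{for each }m\leq n\;.
\]
With $w_{n+1}:=0$, summation by parts yields
\begin{equation}\label{eq:abel}
  \sum_iw_iP(d_i^2)=\sum_m(w_m-w_{m+1})\sum_{i\leq m}P(d_i^2)\geq\frac{\eta}{2C}\sum_m(w_m-w_{m+1})\,m=\frac\eta{2C}\;.
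\end{equation}

\step3 Let $\pi_w$ be the measure with density
\[
  \prod\nolimits_{i\leq n}\bigl(1+d_i(x)h_{g_i}(y)\bigr)
\]
with respect to $P\otimes Q$. The density is non-negative, since $|d_i|\leq1$ and $|h|\leq1$. Its integral over $y$ is $1$, as the $h_{g_i}$ are independent and centered. Its integral over $x$ is also $1$, as one sees by removing the factors in the order $n,n-1,\ldots,1$ using the martingale property. Thus $\pi_w$ is a coupling. Integrating over $y$ first,
\[
  \pi_w(f_{g_i}\otimes h_{g_i})=Q(h^2)P(f_{g_i}d_i)=Q(h^2)P(d_i^2)\;.
\]
By \eqref{eq:abel}, we have $\sum_gw(g)\pi_w(f_g\otimes h_g)\geq\kappa$.

\step4 The vectors $(\pi(f_g\otimes h_g))_{g\in F}$, for $\pi\in\Lambda$, form a compact convex subset of $\mathbb R^F$. Since $w$ was arbitrary, the minimax theorem gives a coupling with $\pi(f_g\otimes h_g)\geq\kappa$ for all $g\in F$. By compactness of $\Lambda$, there is a single coupling $\pi^*$ with $\gamma_g:=\pi^*(f_g\otimes h_g)\geq\kappa$ for all $g\in G$.

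\step5 Given $\sigma$, draw $(X,Y)$ from $\pi^*$. Independently for each $g$, keep $Y_g$ with probability $\kappa\sigma_g/\gamma_g$, and otherwise replace it by an independent draw from $\nu$. The modified field still has law $Q$. Since $h$ is centered, the new coupling satisfies $\pi(f_g\otimes h_g)=\kappa\sigma_g$.
\end{proof}

\section{Proofs for Section~\ref{sec:walk}}\label{app:walk}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Draw $(x_0,y_0)$ from $\pi$, independently of $\s:=(s_1,\ldots,s_n)$. Let $\pi_k$ be the law of $(x_k,y_k):=W_k^{-1}(x_0,y_0)$. Given $s_k=s$, this pair has law $s^{-1}\pi_{k-1}$. For $1\leq k\leq n$, set
\[
  \xi_k:=\mathbf 1_A(x_k)\;,\quad\zeta_k:=\mathbf 1_B(y_k)\;,\quad Z_k:=(\xi_k,\zeta_k)\;,\quad\mathcal F_k:=(s_j,Z_j)_{k<j\leq n}\;.
\]
Symbols without index denote the entire sequence.

\step1 All these variables are discrete. Factorize their joint mass function in two ways, the second time backwards in $k$:
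\[
  p(Z|\s)\prod\nolimits_k\mu(s_k)=\prod\nolimits_kp(Z_k|\mathcal F_k)\,p(s_k|Z_k,\mathcal F_k)\;.
\]
Divide by $\prod_k\mu(s_k)$, and take logarithms and expectations. This gives
\begin{equation}\label{eq:chain}
  \sum\nolimits_kI(s_k;Z_k,\mathcal F_k)=\sum\nolimits_kH(Z_k|\mathcal F_k)-H(Z|\s)\;.
\end{equation}
We do not need $H(\mu)<\infty$ here, since each term $\log(p(s_k|Z_k,\mathcal F_k)/\mu(s_k))$ has integrable negative part.

\step2 Subadditivity and monotonicity of conditional entropy show
\[
  H(Z_k|\mathcal F_k)\leq H(\xi_k|\xi_{>k},s_{>k})+H(\zeta_k|\zeta_{>k},s_{>k})\;.
\]
Since $P_1$ is invariant, $x_k$ is independent of $\s$. The pair $(x_k,s_{>k})$ is hence independent of $s_{\leq k}$, and it determines $\xi_{\geq k}$. The first term on the right therefore equals $H(\xi_k|\xi_{>k},\s)$, and these terms sum to $H(\xi|\s)$. The same holds for $\zeta$, since $P_2$ is invariant. With \eqref{eq:chain}, we obtain
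\begin{equation}\label{eq:budget}
  \sum\nolimits_kI(s_k;Z_k)\leq H(\xi|\s)+H(\zeta|\s)-H(\xi,\zeta|\s)\leq H(\xi|\s)=H_n(A)\;.
\end{equation}

\step3 Fix $s$, and set $\delta_k:=(s^{-1}\pi_{k-1}-\pi_k)(A\times B)$. Pinsker's inequality gives $I(s_k;Z_k)\geq2\mu(s)\delta_k^2$. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
  \frac1n\sum\nolimits_k|\delta_k|\leq\sqrt{\frac{H_n(A)}{2n\,\mu(s)}}\;.
\]
Since $s^{-1}M_n\pi-M_n\pi=\frac1n\sum_{k=1}^n(s^{-1}\pi_{k-1}-\pi_k)+\frac1n(\pi_n-\pi_0)$, this proves \eqref{eq:rate}.

\step4 Suppose $H_n(A)/n\to0$ for all $A$, and let $\bar\pi$ be a limit point of $(M_n\pi)$. One exists, and lies in $\Pi(\pi)$, by compactness. By \eqref{eq:continuous} and \eqref{eq:rate}, the measures $s^{-1}\bar\pi$ and $\bar\pi$ agree on all rectangles, and so coincide. The support of $\mu$ generates $G$, so $\bar\pi$ is invariant.
\end{proof}

\section{Proofs for Section~\ref{sec:distances}}\label{app:distances}

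\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
In both parts, we take $\mu$, $S$ and $\varphi$ from Lemma~\ref{lem:weights}, and apply Lemma~\ref{lem:color} to the set
\[
  T:=\{g\mid\varphi(v)<\varphi(g)\text{ for all }v\sim g\text{ with }v\neq g\}\;.
\]
It meets each class at most once, and a union bound shows
\begin{equation}\label{eq:T}
  \Prob(g\notin T)\leq\sum\nolimits_{v\neq g}\Prob(v\sim g)\,\varphi(v)/\varphi(g)\;.
\end{equation}

\step1 For (i), set $p:=\varepsilon/3$. Choose $L$ with $(1-p)^L\leq\varepsilon/3$, then $\rho$ with $L^2\rho^2\leq\varepsilon$, and then an alphabet of size $m\geq3|S|^2/\varepsilon$.

Declare each site \emph{active} independently with probability $p$. Independently, each site $g$ draws $L$ steps $s_1,\ldots,s_L$ from $\mu$, and \emph{attaches} itself to the first active site among $gs_1,\ldots,gs_L$, if there is one. Distinct sites are equivalent if they are attached to the same site. Color the classes independently and uniformly, and let $P$ be the law of the resulting field $X$. It is a finite-range factor of noise: Give each site one color for the sites attached to it, and a second to use itself if it is unattached.

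\step2 Distinct sites $g$ and $v$ can only be equivalent if their lists share an entry. Since $\mu$ is symmetric, $\Prob(v\sim g)\leq L^2\mu^{*2}(g^{-1}v)$. By \eqref{eq:T} and two applications of \eqref{eq:super}, we have $\dfree(P,Q)\leq L^2\rho^2\leq\varepsilon$.

\step3 Take any invariant coupling $(X,Y)$, and glue to it the variables of step $1^\circ$. Call $g$ \emph{good} if it is attached, $X_g=Y_g$, and $Y_g\neq Y_v$ for all $v\in gS^2\setminus\{g\}$. If $g$ and $v$ are attached to the same site, then $v\in gS^2$ and $X_g=X_v$. At most one good site is therefore attached to any given site. Let $M(g,v)$ be the probability that $g$ is good and attached to $v$. By invariance, $M(e,v)=M(v^{-1},e)$, so
\[
  \Prob(e\text{ is good})=\sum\nolimits_vM(e,v)=\sum\nolimits_gM(g,e)\leq\Prob(e\text{ is active})=p\;.
\]
It follows that $\Prob(X_e=Y_e)\leq p+(1-p)^L+|S|^2/m\leq\varepsilon$. This proves (i).

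\step4 For (ii), let $\rho:=\varepsilon/2$. Draw a single element $s$ from $\mu$. Given $s$, draw $\theta_g$ independently and uniformly from $\{e,s\}$, and set $g\sim v$ if $g\theta_g=v\theta_v$. Color the classes with fair coin flips to obtain $X$. Distinct equivalent sites satisfy $g^{-1}v\in\{s,s^{-1}\}$, so $\Prob(v\sim g)\leq2\mu(g^{-1}v)$. By \eqref{eq:T}, we have $\dfree(P,Q)\leq2\rho=\varepsilon$.

\step5 Take an invariant coupling $(X,Y)$, and glue to it the variable $s$, on which $G$ acts trivially. Condition on a value of $s$. The conditional law of $(X,Y)$ is invariant. That of $Y$ is invariant and absolutely continuous with respect to the ergodic measure $Q$, and hence equals $Q$. Since $\Prob(e\sim s\mid s)\geq1/4$, we have $\Prob(X_e\neq X_s\mid s)\leq3/8$. Therefore
\[
  1/2=\Prob(Y_e\neq Y_s\mid s)\leq3/8+2\,\Prob(X_e\neq Y_e\mid s)\;,
\]
which shows $\dinv(P,Q)\geq1/16$.
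\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Call a bounded operator $A$ on $\ell_2(G)$ invariant if its matrix entries $A(g,v)$ depend only on $g^{-1}v$. Such operators form an algebra, which contains the bounded Borel functions of its self-adjoint elements. On this algebra, $\tau(A):=A(e,e)$ satisfies $\tau(AB)=\tau(BA)$. Take $\mu$ and $q$ from Lemma~\ref{lem:weights}, with $112\sqrt\rho\leq\varepsilon$.

\step1 For signs $\omega_s=\omega_{s^{-1}}$, define a self-adjoint invariant operator by $U(g,gs):=\omega_s\sqrt{\mu(s)}$. Then $\tau(U)=0$ and $\tau(U^2)=1$. Write $U=\sum_j\omega_jA_j$, where $j$ runs through the sets $\{s,s^{-1}\}\subset S$. We have $\|A_j\|^2\leq2\mu(j)$. For independent uniform signs $\omega_j$, it follows that
\[
  \E\,\tau(U^4)\leq\E\Bigl(\sum\nolimits_j\omega_j\|A_j\|\Bigr)^4\leq3\Bigl(\sum\nolimits_j\|A_j\|^2\Bigr)^2\leq12\;.
\]
Fix signs with $\tau(U^4)\leq12$. H\"older's inequality gives $1=\tau(U^2)\leq\tau(|U|)^{2/3}\tau(U^4)^{1/3}$, so $\tau(|U|)\geq12^{-1/2}$. The positive and negative parts of $U=U_+-U_-$ hence satisfy
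\[
  \tau(U_+)=\tau(U_-)=\tau(|U|)/2\geq1/7\;.
\]
Let $X$ and $Y$ be centered Gaussian fields with covariances $U_+$ and $U_-$. They are factors of noise, obtained by applying $U_\pm^{1/2}$ to an i.i.d.\ standard Gaussian field.

\step2 Define the matrix $R(g,v):=U(g,v)\,q(g,v)$, whose rows have finite support. By \eqref{eq:q},
\[
  R+R^\top=U\qquad\text{and}\qquad\sum\nolimits_vR(g,v)^2\leq\rho\quad\text{for all }g\;.
\]
Set $t:=\rho^{1/4}$, and let $Z$ and $Z'$ be i.i.d.\ standard Gaussian fields, independent of each other and of $X$ and $Y$. The fields
\[
  X+tZ+t^{-1}RZ'\qquad\text{and}\qquad Y+tZ+t^{-1}RZ
\]
both have covariance $U_++t^2\,\mathrm{Id}+t^{-2}RR^\top$, because $U_-+R+R^\top=U_+$. They hence have the same law, and we can glue along them. At each site, the term added to $X$ or $Y$ has $L_2$-norm at most $t+t^{-1}\sqrt\rho=2\rho^{1/4}$. The resulting coupling satisfies $\E(X_g-Y_g)^2\leq16\sqrt\rho$. After both fields are scaled to unit variance, the bound is at most $112\sqrt\rho\leq\varepsilon$.

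\step3 For any invariant coupling, set $C(g,v):=\E[X_gY_v]$. By the Cauchy--Schwarz inequality, $\langle a,Cb\rangle^2\leq\langle a,U_+a\rangle\langle b,U_-b\rangle$ for finitely supported $a$ and $b$. Thus $C$ is a bounded invariant operator, and $C=E_+CE_-$, where $E_\pm$ projects onto the closure of the range of $U_\pm$. Since $E_-E_+=0$,
\[
  \E[X_eY_e]=\tau(E_+CE_-)=\tau(CE_-E_+)=0\;.
\]
After scaling, the cost at each site is therefore $2$.
\end{proof}

\section{Proofs for Section~\ref{sec:disjoint}}\label{app:free}

Let $a$ and $b$ be two of the free generators of $G$. We identify group elements with reduced words, and write $B_k$ for the set of words of length at most $k$. For a sequence $n=(n_k)_{k\geq1}$ of integers with $n_k>k$, define
\[
  L:=\{vb^{n_k}\mid k\geq1,\ v\in B_k\}\qquad\text{and}\qquad t_k:=b^{n_k}ab^{-n_k}\;.
\]
Each word in $L$ ends with the letter $b$. Call a word \textbf{clean} for $n$ if it has no prefix of the form $\ell a^{\pm1}$ with $\ell\in L$.

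\begin{lemma}\label{lem:subgroup}
There is a subgroup $K(n)\subset G$, depending measurably on $n$, such that:

\noindent(i) $v^{-1}t_kv\in K(n)$ for all $k$ and all $v\in B_k$.

\noindent(ii) Each left coset of $K(n)$ contains at most one $g$ for which $g^{-1}$ is clean.
\end{lemma}
\begin{proof}
We define a right action of $G$ on the clean words. For a letter $c$, set $w\cdot c:=w$ if $c=a^{\pm1}$ and $w\in L$. Otherwise, let $w\cdot c$ be the reduced word $wc$.

If $c\neq a^{\pm1}$, then $wc$ is clean. If $c=a^{\pm1}$ and $w\notin L$, there are two cases. Either $wc$ extends $w$, in which case it is clean and, as it does not end with $b$, not in $L$. Or $wc$ is a prefix of $w$ followed in $w$ by $c^{-1}$, in which case it is clean and, as $w$ is clean, not in $L$. Each letter therefore permutes the clean words, and $c^{-1}$ acts as the inverse of $c$. This defines the action.

Let $K(n)$ be the stabilizer of the empty word $e$. By induction on length, $e\cdot w=w$ if $w$ is clean. If $g$ and $g'$ lie in the same left coset, then $e\cdot g^{-1}=e\cdot g'^{-1}$, which proves (ii). For $v\in B_k$, the word $u:=e\cdot v^{-1}$ is in $B_k$. Then $u\cdot b^{n_k}=ub^{n_k}$ is in $L$, and is fixed by $a$. Thus $u\cdot t_k=u$, which proves (i).
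\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Choose finite sets $J_k$ of integers larger than $k$, with $\sum_k|B_k|/|J_k|\leq\varepsilon$. Let $\chi:G\to\Z$ be the homomorphism that maps $b$ to $1$ and all other generators to $0$, and let $N$ be its kernel.

\step1 \emph{The field.} For each $k$, let $(n_k(j))_{j\in\Z}$ be the stationary Markov chain on $J_k$ that, at each step, redraws its state uniformly with probability $2^{-k}$ and otherwise keeps it. Take these chains independent. Write $n(j):=(n_k(j))_k$ and $\n:=(n(j))_j$. As an independent product of mixing processes, $\n$ is ergodic under the shift in $j$. Define
\[
  g\sim g'\quad:\Longleftrightarrow\quad\chi(g)=\chi(g')\ \text{ and }\ g^{-1}g'\in K(n(\chi(g)))\;.
\]
Color the classes with fair coin flips to obtain $X$. Left translation by $g$ maps this relation to the one defined by $\n$ shifted by $\chi(g)$. The law of $(\n,X)$ is hence invariant, if $G$ acts on $\n$ by these shifts.

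\step2 \emph{Claims (i) and (ii).} Let $T$ be the set of all $g$ such that $g^{-1}$ is clean for $n(\chi(g))$. By Lemma~\ref{lem:subgroup}(ii), it meets each class at most once. Fix $g$, $k$ and $v\in B_k$. Write $v=v_0b^i$, where $v_0$ does not end with $b^{\pm1}$. For $m>k$, the reduced form of $vb^ma^{\pm1}$ is $v_0b^{i+m}a^{\pm1}$. Such a word is a prefix of $g^{-1}$ for at most one $m$. Since $n_k(\chi(g))$ is uniform on $J_k$,
\[
  \Prob(g\notin T)\leq\sum\nolimits_k|B_k|/|J_k|\leq\varepsilon\;.
\]
Lemma~\ref{lem:color} now gives (i). Given $\n$, the values of $X$ on $T$ are independent fair coin flips, so $H((X_g)_{g\in F})\geq\E|F\cap T|\cdot\log2$. That gives (ii).

\step3 \emph{Ergodicity.} Given $\n$, the group $N$ permutes the classes, and does so transitively within each set $\chi^{-1}(j)$. Each such set contains infinitely many classes, since it contains the elements $b^ja^i\in T$ for all $i\in\Z$. An i.i.d.\ family is ergodic under any group of permutations of its index set whose orbits are all infinite \cite{KT}. Each $G$-invariant event for $X$ hence has conditional probability $0$ or $1$ given $\n$. This conditional probability is a shift-invariant function of $\n$, and thus almost surely constant. So $P$ is ergodic.

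\step4 \emph{Claim (iii).} Let $Q'$ be mixing, and let $\pi$ be an invariant coupling of $P$ and $Q'$. Glue $\n$ to it, and let $\pi^{\n}$ be the conditional law of $(X,Y)$ given $\n$. Since $N$ acts trivially on $\n$, almost every $\pi^\n$ is $N$-invariant. The second marginals of these measures are therefore $N$-invariant, and they average to $Q'$. As $N$ is infinite and $Q'$ mixing, $Q'$ is $N$-ergodic. Almost all of these marginals hence equal $Q'$.

Let $f$ be a function of $(X_v)_{v\in B_r}$, and let $h\in L_2(Q')$. By the Borel--Cantelli lemma, almost surely $n_k(j)=n_k(0)$ holds for all $|j|\leq r$ once $k$ is large. Fix such an $\n$, and define $t_k$ using $n_k(0)$. Then $t_k\in N$, and Lemma~\ref{lem:subgroup}(i) shows that $t_kv\sim v$ for all $v\in B_r$ and all large $k$. For these $k$, we have $f_{t_k}=f$ almost surely under $\pi^\n$, and so
\[
  \pi^\n(f\otimes h)=\pi^\n(f_{t_k}\otimes h_{t_k})=\pi^\n(f\otimes h_{t_k})\;.
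\]
The map $h\mapsto\pi^\n(f\otimes h)$ is a bounded linear functional on $L_2(Q')$. Since $n_k(0)>k$, the sequence $t_k$ leaves every finite set, so $h_{t_k}\to Q'(h)$ weakly. It follows that $\pi^\n(f\otimes h)=\pi^\n(f\otimes1)\,Q'(h)$. Averaging over $\n$ gives $\pi(f\otimes h)=P(f)Q'(h)$, and hence $\pi=P\otimes Q'$.
\end{proof}

\end{document}
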